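# Inner and Outer Bounds for Noisy Interference Channels with Three or More Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an achievable rate region for $K$-pair discrete memoryless interference channels, based on random parity checks that several senders may share. It contains Bandemer's region for three-pair channels with noise. On one binary channel of his class it attains the sum capacity $3/2$, while his region gives at most $1$.

We also prove an outer bound that lies within an explicit single-letter gap of the inner bound. This extends the Telatar–Tse theorem to any number of pairs. The bounds meet when each sender's cross links are nested and each receiver can recover the individual interfering signals once it knows its own. They also meet for a class of three-pair linear channels with fading direct links. For three Gaussian families with linearly independent cross links, the gap depends only on dimensions and angles.

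## I. Introduction

El Gamal and Costa [3] showed that Han–Kobayashi coding [2] is optimal for injective deterministic channels with two pairs. Telatar and Tse [4] let noise act on the interference and proved that the scheme stays within an explicit gap of capacity. In the Gaussian case this gap is the one bit of [5].

Bandemer [1] carried the model over to three pairs. Sender $k$ produces the signal $X_{kl}=g_{kl}(X_k)$ at receiver $l$. The two interfering signals are merged into $S_l=h_l(X_{jl},X_{kl})$, a memoryless channel turns $S_l$ into $S_l'$, and the output is $Y_l=f_l(X_{ll},S_l')$. Both $h_l$ and $f_l$ are one-to-one in each argument. His Theorem 1 gives an achievable region $\mathscr R_{\rm B}$, which builds on interference decoding [6] and coding under disturbance constraints [7]. No outer bound accompanies it.

Later inner bounds use algebraic codes. In the coset code schemes of Padakandla, Sahebi and Pradhan [8] and of Gouiaa and Padakandla [9], the two senders that disturb a receiver share a code, and that receiver decodes a sum of codewords. Shirani and Pradhan [10] use quasi-linear codes.

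Matching outer bounds have relied on symmetry or on special topologies. Gou and Jafar [11] and Kiamari and Avestimehr [12] solved injective deterministic channels in which a sender causes the same interference at all receivers; the asymmetric case is posed as a problem in [12]. Cadambe and Jafar [13] solved many-to-one channels with resolvable interference. Gaussian approximations are known for symmetric or partly symmetric multiple-antenna channels [11], [14], for many-to-one and one-to-many channels [15], and for cyclic channels [16]. General capacity formulas such as those of [17], [18] use auxiliary alphabets of unbounded size.

This paper strengthens the theorem of [1] in two ways. Section II enlarges the region and extends it to all discrete memoryless interference channels. Section III bounds its distance from capacity, which yields new capacity regions with bounded alphabets. The gap is not small for every channel. In particular, we obtain no bounded gap for the fully connected single-antenna Gaussian channel.

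Codes and the capacity region $\mathscr C$ are defined as in [19]. Logarithms are binary, $X=(X_1,\dots,X_K)$, and $X_{-l}$ omits $X_l$. Alphabets are finite except in Corollary 3.

## II. Achievable rate region

A *design* consists of the following.

- Finite abelian groups $\mathcal V_k$ and a pmf $p(q)\prod_k p(v_k,x_k|q)$. We write $V=(V_1,\dots,V_K)\in\mathcal V=\prod_k\mathcal V_k$.
- Finitely many *check families* $\Phi_j$ with weights $w_j\ge0$. Each $\Phi_j$ is a subgroup of $\prod_k{\rm Hom}(\mathcal V_k,\mathcal L_{jk})$ for some finite abelian groups $\mathcal L_{jk}$.

An element $\phi\in\Phi_j$ acts on $\mathcal V$ componentwise. Family $j$ *involves* sender $k$ if $\mathcal L_{jk}\ne0$. The *order* of the design is the largest number of senders involved in one family.

For a subgroup $B\le\mathcal V$, let $\Phi_jB$ be the group generated by all $\phi(b)$ with $\phi\in\Phi_j$ and $b\in B$. Let $V+B$ be the coset containing $V$. Define

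$$\sigma(B)=\sum_jw_j\log|\Phi_jB|,\qquad \Psi(Z)=\max_{B\le\mathcal V}\bigl[H(V\mid V+B,Z,Q)-\sigma(B)\bigr].$$

Let $\mathscr R^{(t)}$ be the closed convex hull of the nonnegative tuples that satisfy

$$R_l\le\Psi(\emptyset)-\Psi(V_l)-\Psi(Y_l)+\Psi(V_l,Y_l),\qquad l=1,\dots,K,\tag{1}$$

for some design of order at most $t$. Put $\mathscr R=\mathscr R^{(K)}$.

**Theorem 1 (Achievable rate region).** For every $K$-pair discrete memoryless interference channel, $\mathscr R\subseteq\mathscr C$.

### A. Coding scheme

*Codebook generation.* Draw $(Q^n,V^n,X^n)$ i.i.d. For each $j$, form $\lceil nw_j\rceil$ checks $\sum_{i=1}^n\phi_i(V(i))$, where $V(i)$ is the $i$th letter and all maps $\phi_i$ are drawn independently and uniformly from $\Phi_j$. Let $\Omega$ consist of $Q^n$, the maps, and the check values.

Component $k$ of a check depends only on $V_k^n$ and the maps. Hence the pairs $(V_k^n,X_k^n)$ are independent given $\Omega$. On the $n$-fold channel, use $\Omega$ as a time-sharing variable and draw independent codebooks from $p(x_k^n|\omega)$.

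*Encoding and decoding.* Each sender transmits the codeword of its message. Each receiver treats the other codewords as noise on the $n$-fold channel.

*Analysis.* This achieves the rates $\frac1nI(X_l^n;Y_l^n|\Omega)\ge\frac1nI(V_l^n;Y_l^n|\Omega)$ [19, Ch. 6]. Appendix A shows that the last expression tends to the right side of (1).

Obtaining channel codes by conditioning on bin indices is the method of [20], [21]. Shared linear checks go back to Körner and Marton [22]. Errors are classified by subgroups or subspaces in [23], [24]. Exact analysis of superposition ensembles appears in [25].

### B. Discussion

**Theorem 2 (Comparison).**

(a) For every channel in the class of [1], $\mathscr R_{\rm B}\subseteq\mathscr R^{(1)}$.

(b) That class contains a binary-input channel with $\mathscr R=\mathscr C=[0,\frac12]^3$, on which $R_1+R_2+R_3\le1$ throughout $\mathscr R^{(1)}$ and $R_1+R_2+R_3\le\frac65$ throughout $\mathscr R^{(2)}$.

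The bounds in (b) hold for auxiliary alphabets of any size. Capacity is attained there by one linear code common to all senders, a device familiar from symmetric Gaussian channels [26].

Order two is the pattern of code sharing used in [8], [9]. We do not transcribe the inequality systems of those papers, so (b) is formally a statement about $\mathscr R^{(2)}$. We make no comparison with [10].

## III. Outer bound and gap

A *layering* assigns to each sender $k$ a finite rooted tree $\mathcal T_k$. Write $c^-$ for the parent of node $c$, and $b\preceq c$ if $b$ is on the path from the root to $c$. Each node carries a random variable $U_c$, which is constant at the root. Elsewhere, $U_c$ consists of $U_{c^-}$ and an *increment*. The increment is drawn, with fresh randomness, from a fixed conditional pmf given $(X_k,U_{c^-})$.

Each receiver $l\ne k$ is assigned a node $c(k,l)\in\mathcal T_k$. Put $U_{kl}=U_{c(k,l)}$ and $T_l=(U_{kl})_{k\ne l}$. Thus $T_l$ is receiver $l$'s description of its interference.

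In a layering *with sums*, a new leaf $d(k,l)$ is attached to $c(k,l)$ for each $l\neq k$. Its increment $G_{kl}$ is a function of $(X_k,U_{kl})$ with values in a finite vector space $\mathcal G_l$ over a prime field $\mathbb F$. The sum $W_l=\sum_{k\ne l}G_{kl}$ is then appended to $T_l$.

A *pattern* at receiver $l$ is a pair $(D,P)$. Here $D$ is a subtree of $\mathcal T_l$ containing the root, and $U_D=(U_c)_{c\in D}$. The variable $P$ is either $T_l$ or a tuple $(U_{b_k})_{k\ne l}$ with $b_k\preceq c(k,l)$. Given numbers $r_c$ for the non-root nodes, let $r(D)$ be their sum over $D$. Set $s(T_l)=0$ and

$$s\bigl((U_{b_k})_{k\ne l}\bigr)=\sum_{k\ne l}\ \sum_{b_k\prec c\preceq c(k,l)}r_c+\max_{k\ne l}r_{d(k,l)}.$$

The maximum is omitted if there are no sums.

Finally, fix a channel from $(X,Y_l)$ to a variable $\tilde T_l$ that has the same conditional law given $X$ as $T_l$. The choice $\tilde T_l=T_l$ is always allowed. For $p=p(q)\prod_kp(x_k|q)$, define

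$$\begin{aligned}
\nu_l&=I(X_{-l};Y_l\mid X_l,T_l,Q),\\
\eta_l&=I(X_{-l};\tilde T_l\mid X_l,Y_l,Q),\\
\mu(D)&=\textstyle\sum_{c\in D,\,c\ne\text{root}}H(U_c\mid U_{c^-},Q)-H(U_D\mid Q),\\
\kappa_{kl}&=H\bigl(W_l\mid (U_{jl})_{j\ne l},Q\bigr)-H(G_{kl}\mid U_{kl},Q).
\end{aligned}$$

Put $\mu_l=\mu(\mathcal T_l)$ and $\kappa_l=\max_k\kappa_{kl}$, with $\kappa_l=0$ if there are no sums. All these quantities are nonnegative.

Let $\mathscr O(p)$ be the set of nonnegative tuples for which there are $r_c\ge0$ with

$$R_l-r(D)+s(P)\le I(X;Y_l\mid U_D,P,Q)+\eta_l\tag{2}$$

for every $l$ and every pattern at receiver $l$.

**Theorem 3 (Outer bound and gap).** Fix a $K$-pair discrete memoryless interference channel and a layering.

(a) $\mathscr C$ is contained in the closure of $\bigcup_p\mathscr O(p)$.

(b) If $R\in\mathscr O(p)$, then $\bigl((R_l-\Delta_l)^+\bigr)_l\in\mathscr R$, where
$$\Delta_l=\nu_l+\eta_l+\mu_l+\kappa_l.$$

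The terms $\nu_l$ and $\eta_l$ measure how far $T_l$ is from what the receiver actually sees. The term $\mu_l$ is a Marton penalty, and it vanishes when $\mathcal T_l$ is a path. The term $\kappa_l$ is the cost of decoding a sum. We now list four special cases.

### 1) Telatar–Tse bound

Let $K=2$, and let $U_{12}$ be a conditionally independent copy of $S_2'$ given $X_1$. Take $\tilde T_2=S_2'$, and treat the other sender symmetrically. Then $\Delta_2=I(X_1;S_2'|U_{12},Q)$, which is the gap of [4]. Our use of simulated side information follows that paper.

### 2) Nested cross links

Suppose that $Y_l$ depends on $X_{-l}$ only through the signals $X_{kl}=g_{kl}(X_k)$, $k\ne l$, and that $(X_l,Y_l)$ determines these signals. Suppose also that the cross signals of each sender can be listed as $X_k^{(1)},\dots,X_k^{(K-1)}$, each a function of the next. Write $X_{kl}=X_k^{(a_{kl})}$, and let $X_k^{(0)}$ be constant.

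**Corollary 1.** The capacity region of such a channel is the closure of the set of nonnegative tuples for which, for some $p$ and some numbers $0=\rho_{k,0}\le\dots\le\rho_{k,K-1}$,

$$R_l-\rho_{l,b_l}+\sum_{k\ne l}(\rho_{k,a_{kl}}-\rho_{k,b_k})\le I\bigl(X;Y_l\mid X_1^{(b_1)},\dots,X_K^{(b_K)},Q\bigr)$$

for all $l$, all $0\le b_l\le K-1$, and all $0\le b_k\le a_{kl}$.

The only auxiliary variable is $Q$, whose alphabet is bounded by Carathéodory's theorem. No linearity is assumed. The deterministic models of [3], [11], [12] and the resolvable model of [13] are special cases.

### 3) Linear channels with fading direct links

Let $K=3$, let the inputs be vectors over $\mathbb F$, and let

$$Y_l=(\mathbf A_l,\ \mathbf A_lX_l+\mathbf H_{jl}X_j+\mathbf H_{kl}X_k).$$

The cross matrices are fixed. The matrix $\mathbf A_l$ is i.i.d. over time, with any law. If it always has full column rank, the channel belongs to the class of [1], with $S_l'=(\mathbf A_l,S_l)$.

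**Corollary 2.** Suppose that for all distinct $j,k,l$,

$${\rm im}\,\mathbf H_{jl}\cap{\rm im}\,\mathbf H_{kl}\subseteq\mathbf H_{kl}(\ker\mathbf H_{kj}).\tag{3}$$

Then $\mathscr C$ is the polytope $\mathscr O(p)$ for uniform inputs and the layering of Appendix E.

Condition (3) holds if the interfering subspaces at each receiver meet only in zero. It also holds if the two cross matrices of each sender have independent row spaces, however much the interference overlaps.

### 4) Gaussian channels

Let $Y_l=\sum_k\mathbf H_{kl}X_k+Z_l$ with $Z_l\sim\mathcal{CN}(0,\mathbf I)$ and $X_k\in\mathbb C^{M_k}$. The input constraint is $\frac1n\sum_i\mathsf E[X_{ki}X_{ki}^*]\preceq\mathbf I$. Call receiver $l$ *$\gamma_l$-separated*, for $0<\gamma_l\le1$, if

$$\Bigl\|\sum_{k\ne l}\mathbf H_{kl}x_k\Bigr\|^2\ge\gamma_l\sum_{k\ne l}\|\mathbf H_{kl}x_k\|^2\quad\text{for all }x.$$

This property depends only on the column spaces of the cross matrices. Let $m_l=\sum_{k\ne l}{\rm rank}\,\mathbf H_{kl}$.

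**Corollary 3.** In each case below there is a polytope $\mathscr O_{\rm G}\supseteq\mathscr C$, of the form (2) with Gaussian inputs, such that $R\in\mathscr O_{\rm G}$ implies $((R_l-\Delta_l)^+)_l\in\mathscr C$.

(a) For any $K$, with single-antenna senders and separated receivers,
$$\Delta_l=m_l\log(1+1/\gamma_l).$$

(b) For $K=3$, with any numbers of antennas and separated receivers,
$$\Delta_l=m_l\log(1+1/\gamma_l)+\sum_{k\ne l}M_k+M_l\log\tfrac{16}3.$$

(c) For $K=3$, with single-antenna receivers, suppose that the two cross vectors of each sender $l$ span lines at angle $\theta_l>0$, taken as $\pi/2$ if one vector is zero. Then, for an absolute constant $c_0$,
$$\Delta_l=\log(1/\sin^2\theta_l)+c_0.$$

The link strengths and the direct matrices are arbitrary. By (a), every scalar network in which each receiver hears at most one interferer is solved to within one bit per user, for all $K$. For the one-to-many channel, the gap in [15] grows with $K$.

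## Appendix

### A. Equivocation analysis and proof of Theorem 1

**Lemma 1.** Let $(V^n,Z^n)$ be i.i.d. with finite alphabets, where $V$ lies in an abelian group $\mathcal V$. Let $\Phi_j\le{\rm Hom}(\mathcal V,\mathcal L_j)$ be any subgroups, with weights $w_j$. Draw checks as in Section II-A, and let $F$ consist of their maps and values. Then

$$\frac1nH(V^n|Z^n,F)\to\psi:=\max_{B\le\mathcal V}\bigl[H(V|V+B,Z)-\sigma(B)\bigr].$$

*Proof.* Given the maps and $V^n+B^n$, each check of family $j$ lies in a known coset of $\Phi_jB$. Therefore

$$H(V^n|Z^n,F)\ge nH(V|V+B,Z)-n\sigma(B)-O(1).$$

For the upper bound, let $L$ be the list of all $v^n$ that are jointly typical with $Z^n$ and give the observed check values. Fix $v^n$, put $e=v^n-V^n$, and let $B$ be the subgroup generated by the entries of $e$.

The map $(\phi_i)_i\mapsto\sum_i\phi_i(e_i)$ is a homomorphism from $\Phi_j^n$ onto $\Phi_jB$, so its value is uniform on $\Phi_jB$. Thus $v^n$ passes all checks with probability at most $2^{-n\sigma(B)}$.

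At most $2^{n(H(V|V+B,Z)+\delta)}$ jointly typical sequences lie in $V^n+B^n$, where $\delta\to0$ with the typicality parameter. Summing over $B$ gives $\mathsf E|L|=O(2^{n(\psi+\delta)})$. Since $\Pr\{V^n\notin L\}\to0$ and $\psi\ge0$,

$$H(V^n|Z^n,F)\le\log(1+\mathsf E|L|)+o(n)\le n(\psi+\delta)+o(n).\qquad\square$$

For a function $A$ of $V$, the lemma and the chain rule give

$$\bar H(A|Z):=\lim_n\tfrac1nH(A^n|Z^n,\Omega)=\Psi(Z)-\Psi(A,Z).$$

Hence $\frac1nI(V_l^n;Y_l^n|\Omega)$ tends to $\bar H(V_l)-\bar H(V_l|Y_l)$, which is the right side of (1). This proves Theorem 1.

### B. Designs from layerings

In this subsection the laws of the increments may also depend on $Q$. Fix real numbers $R_l$ and $r_c$. Let $\tilde s(P)$ be $s(P)$ with $r_{d(k,l)}+\kappa_{kl}$ in place of $r_{d(k,l)}$. At receiver $l$, define

$$\begin{aligned}
e(D,P)&=R_l-r(D)+\mu(D)+\tilde s(P)-I(X_l,T_l;Y_l|U_D,P,Q),\\
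e_0(P)&=\tilde s(P)-I(T_l;Y_l|X_l,P,Q).
\end{aligned}$$

**Lemma 2.** If $\max_{D,P}e(D,P)\le\max_Pe_0(P)$ at every receiver, then $(R_l^+)_l\in\mathscr R$. If there are no sums, then $(R_l^+)_l\in\mathscr R^{(1)}$.

*Proof.* Let $V_k$ list $X_k$ and all increments of sender $k$, each labelled by a vector over $\mathbb F$. Set

$$\lambda_c=H(U_c|U_{c^-},Q)-r_c,\qquad\lambda_k^*=H(V_k|Q)-R_k-\sum_{c}\lambda_c,$$

where the sum is over the non-root nodes of $\mathcal T_k$.

We may assume that these numbers are nonnegative. To arrange this, append independent uniform symbols to each increment, equally many to all $G_{kl}$, and then to the label of $X_k$. This changes neither $e$ nor $e_0$.

A *hash of $A$ at rate $\lambda$* is the family of all linear functionals of $A$, with weight $\lambda/\log|\mathbb F|$. The design has the following families.

- A hash of $V_k$ at rate $\lambda_k^*$.
- A hash of $U_c$ at rate $\lambda_c$, for each non-root node other than the leaves $d(k,l)$.
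- If there are sums, one shared family for each $l$, at rate $\Lambda_l=\min_k\lambda_{d(k,l)}$. Its component at sender $k\ne l$ is $\varphi(G_{kl})+\chi_k(U_{kl})$. The functional $\varphi$ is common, and the functionals $\chi_k$ vary freely.
- If there are sums, a hash of $U_{d(k,l)}$ at rate $\lambda_{d(k,l)}-\Lambda_l$.

Given $Q^n$ and the maps, only sender $l$'s own check values carry information about $V_l^n$. Their total rate is $H(V_l|Q)-R_l$, so $\bar H(V_l)\ge R_l^+$. It remains to prove that $\bar H(V_l|Y_l)=0$.

From $\Omega$, receiver $l$ obtains the following hashes, with mutually independent maps:

- of $V_l$ at rate $\lambda_l^*$;
- of $U_c$ at total rate $\lambda_c$, for $c\in\mathcal T_l$ and for $c\preceq c(k,l)$;
- of $T_l$ at rate $\Lambda_l$, if there are sums, by adding the components of the $l$th shared family.

Discarding everything else except $Q^n$ can only increase the equivocation. Apply Lemma 1 to $(V_l,T_l)$ with these hashes.

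A hash contributes its full rate to $\sigma(B)$ unless $B$ vanishes on its argument. Enlarge $B$ to the subgroup of all vectors that vanish on the same arguments. This preserves $\sigma(B)$ and does not decrease the entropy term. So it suffices to consider those $B$ whose cosets specify either $(U_D,P)$ for some pattern, or $(V_l,P)$.

For $(U_D,P)$ and side information $(Y_l,Q)$, the entropy term is

$$H(V_l|U_D,Q)+H(T_l|P,Q)-I(X_l,T_l;Y_l|U_D,P,Q).$$

Subtracting sender $l$'s contributing hash rates from the first summand gives

$$H(V_l|U_D,Q)-\lambda_l^*-\sum_{c\in\mathcal T_l\setminus D}\lambda_c=R_l-r(D)+\mu(D).$$

By the chain rule along the paths, subtracting the other contributing rates from $H(T_l|P,Q)$ gives $\tilde s(P)$. The total is $e(D,P)$. In the same way, $(V_l,P)$ gives $e_0(P)$.

By hypothesis, the equivocation rate of $(V_l,T_l)$ given $(Y_l,Q)$ is therefore $\max_Pe_0(P)$. With $V_l$ added to the side information, Lemma 1 again gives $\max_Pe_0(P)$. The difference is the equivocation rate of $V_l$, and it is zero. $\square$

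### C. Proof of Theorem 2

**Part (a).** Since $\mathscr R^{(1)}$ is convex, it suffices to treat one pmf and one tuple of split rates from [1].

Give sender 1 a node with increment $U_1$ and rate $R_{10}$. Give that node two children $c(1,2)$ and $c(1,3)$, with increments $X_{12}$ and $X_{13}$ and rates $\tilde R_{12}$ and $\tilde R_{13}$. Treat the other senders likewise, and use no sums. With $I_1=I(X_{12};X_{13}|U_1,Q)$, we apply Lemma 2 to the rate

$$R_1'=R_{10}+\tilde R_{12}+\tilde R_{13}+R_{11}-I_1.$$

Inequality (2) of [1] states that $\tilde R_{12}+\tilde R_{13}-I_1\ge R_{12}+R_{13}$. Hence $R_1'\ge R_1$.

The decoding condition of [1], in its form (9), states that for all $i,j,k$ there are $j',k'$ with

$$r_{1i}-t_{1i}+r_{21j'}+r_{31k'}\le I(X_1,c_{21j'},c_{31k'};Y_1|c_{1i},c_{21j},c_{31k},Q).$$

Tables I–III of [1] translate as follows.

- The five sets $c_{1i}$ are our five variables $U_D$, and $r_{1i}-t_{1i}=R_1'-r(D)+\mu(D)$.
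- The nine pairs $(c_{21j},c_{31k})$ are our nine variables $P$.
- The pair $(c_{21j'},c_{31k'})$ is a refinement $P'$ of $P$, and $r_{21j'}+r_{31k'}=s(P)-s(P')$.

The tables condition on $X_2$ where we condition on $(U_2,X_{21})$, and likewise for sender 3. This makes no difference, because $Y_1$ depends on sender 2 only through $X_{21}$. The condition thus reads

$$R_1'-r(D)+\mu(D)+s(P)-s(P')\le H(Y_1|U_D,P,Q)-H(Y_1|X_1,P',Q).$$

This is exactly $e(D,P)\le e_0(P')$. The other receivers are symmetric, so Lemma 2 applies.

**Part (b).** Take binary inputs, $X_{kl}=X_k$, and $S_l=X_j\oplus X_k$. Let $S_l'$ equal $(1,S_l,0)$ or $(0,N_l,S_l)$ with equal probability, where $N_l$ is an independent fair bit. Let $Y_l=S_l'\oplus(0,X_l,0)$. This channel is in the class of [1]. After a pure noise bit is discarded,

$$Y_l=(A_l,\ A_lX_l\oplus S_l),\qquad A_l\sim{\rm Bern}(1/2).$$

Given $S_l$, this is an erasure channel, so $\mathscr C\subseteq[0,\frac12]^3$.

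*Achievability.* Let $V=X$ be uniform. Use the single family $\{0,{\rm id}\}$ with weight $\frac12$, so that $\sigma(B)=\frac12\dim B$. Then $\Psi(\emptyset)=\frac32$, $\Psi(V_1)=1$, and $\Psi(V_1,Y_1)=\frac12$. With $\mathcal N_a=\{x:ax_1\oplus x_2\oplus x_3=0\}$,

$$\Psi(Y_1)=\tfrac12\max_B\bigl[\dim(B\cap\mathcal N_0)+\dim(B\cap\mathcal N_1)-\dim B\bigr]\le\tfrac12\dim(\mathcal N_0\cap\mathcal N_1)=\tfrac12.$$

So (1) allows rate $\frac12$ for every pair.

*Bounds for any design.* Append $X_k$ to $V_k$ as a coordinate that no check uses. This preserves $\Omega$ and the order, and cannot decrease $R_k:=\lim\frac1nI(V_k^n;Y_k^n|\Omega)$. We have

$$R_k\le1-\bar H(S_k),\qquad R_k\le\bar H(X_k).\tag{4}$$

Revealing $S_k^n$ to the receiver bounds the mutual information by $H((A_{ki}X_{ki})_i|A_k^n,\Omega)$. Hence, for every function $C_k$ of $V_k$,

$$R_k\le\bar H(C_k)+\tfrac12H(X_k|C_k,Q).\tag{5}$$

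The senders are independent given $Q^n$ and the maps. Therefore $\bar H$ of a function of some senders depends only on those senders' components of the checks.

*Order one.* Suppose only that no family involves both senders 2 and 3. Apply Lemma 1 to $(V_2,V_3)$ with $Z=(S_1,Q)$. Here $\sigma(B)=\sigma_2(B_2)+\sigma_3(B_3)$ depends only on the projections $B_2,B_3$ of $B$, so the maximum is attained at a product $B_2\times B_3$. With $C_k=V_k+B_k$,

$$\bar H(V_2,V_3|S_1)=\sum_{k=2,3}\bigl[H(V_k|C_k,Q)-\sigma_k(B_k)\bigr]-H(S_1|C_2,C_3,Q).$$

By Lemma 1, the $k$th bracket is at most $\bar H(V_k|C_k)$. Subtracting from $\bar H(V_2)+\bar H(V_3)$ gives

$$\bar H(S_1)\ge\bar H(C_2)+\bar H(C_3)+H(S_1|C_2,C_3,Q)\ge R_2+R_3.\tag{6}$$

The last step uses (5) and $H(S_1|C_2,C_3,Q)\ge H(X_k|C_k,Q)$ for $k=2,3$. Together with (4), this gives $R_1+R_2+R_3\le1$.

*Order two.* Replace each family that involves senders 2 and 3 by its two projections, drawn independently. Write $\bar H'$ for the modified design. It agrees with $\bar H$ on functions of $(V_1,V_2)$ and on functions of $(V_1,V_3)$. So (5) holds for the original rates with $\bar H'$, and the proof of (6) gives $\bar H'(S_1)\ge R_2+R_3$.

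For independent binary vectors $a,b,c$, the entropic Ruzsa triangle inequality follows from

$$H(a\oplus b)+H(a\oplus c)\ge H(b\oplus c)+H(a\oplus b\mid b\oplus c)\ge H(b\oplus c)+H(a).$$

Apply it to $X_1^n,X_2^n,X_3^n$, conditionally on $\Omega$ in the modified design. By (4),

$$R_2+R_3\le\bar H'(S_1)\le\bar H(S_2)+\bar H(S_3)-\bar H(X_1)\le2-R_1-R_2-R_3.$$

Adding the three cyclic versions gives $5(R_1+R_2+R_3)\le6$. Both sum-rate bounds pass to closed convex hulls. $\square$

### D. Proof of Theorem 3

**Part (a).** By Fano's inequality, it suffices to show that the rates $R_l=\frac1nI(X_l^n;Y_l^n)$ lie in some $\mathscr O(p)$ whenever the $X_k^n$ are independent. Generate the layering letter by letter. Let $Q$ be a uniform time index, let $p$ be the induced pmf, and set

$$r_c=\tfrac1nI(X_k^n;U_c^n|U_{c^-}^n),\qquad c\in\mathcal T_k.$$

Fix a pattern $(D,P)$ at receiver $l$. List the nodes of $D$ with parents first. Given $(X_l^n,U_{c^-}^n)$, the variable $U_c^n$ is independent of the earlier ones. The chain rule therefore gives $I(X_l^n;U_D^n)\le nr(D)$. Since $P^n$ is independent of sender $l$,

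$$n(R_l-r(D))\le I(X_l^n;Y_l^n|U_D^n,P^n).\tag{7}$$

If there are sums, conditioning on all summands but one gives

$$H\bigl(W_l^n\mid(U_{jl}^n)_{j\ne l}\bigr)\ge H(G_{kl}^n|U_{kl}^n)=nr_{d(k,l)}.$$

Combine this with the chain rule along the paths. Since $P$ is a function of $T_l$,

$$ns(P)\le I(X_{-l}^n;T_l^n|P^n)=I(X_{-l}^n;T_l^n)-I(X_{-l}^n;P^n).$$

The channel that produces $\tilde T_l$ is memoryless, so $I(X_{-l}^n;\tilde T_l^n|X_l^n,Y_l^n)\le n\eta_l$. Hence

$$I(X_{-l}^n;T_l^n)=I(X_{-l}^n;\tilde T_l^n|X_l^n)\le I(X_{-l}^n;Y_l^n|X_l^n)+n\eta_l.\tag{8}$$

It follows that

$$ns(P)\le I(X_{-l}^n;Y_l^n|X_l^n,P^n)+n\eta_l.\tag{9}$$

Conditioning further on $U_D^n$ does not change the right side of (9). Adding (7) and (9), and using that the channel is memoryless, we get

$$R_l-r(D)+s(P)\le\tfrac1nI(X^n;Y_l^n|U_D^n,P^n)+\eta_l\le I(X;Y_l|U_D,P,Q)+\eta_l.$$

**Part (b).** Apply Lemma 2 to the rates $R_l-\Delta_l$, keeping the numbers $r_c$. Adding a node to $D$ cannot decrease $\mu(D)$, so $\mu(D)\le\mu_l$. Also $\tilde s(P)\le s(P)+\kappa_l$, and

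$$I(X;Y_l|U_D,P,Q)=I(X_l,T_l;Y_l|U_D,P,Q)+\nu_l.$$

Thus (2) gives $e(D,P)\le0=e_0(T_l)$ for every pattern. $\square$

### E. Proofs of the corollaries

**Corollary 1.** Take paths with increments $X_k^{(1)},\dots,X_k^{(K-1)}$, no sums, and $c(k,l)$ at depth $a_{kl}$. Then $T_l$ is equivalent to $(X_{kl})_{k\ne l}$. The hypotheses give $\nu_l=\eta_l=0$, and paths give $\mu_l=0$. So $\Delta_l=0$ for every $p$. The $\rho_{k,b}$ are the partial sums of the $r_c$. $\square$

**Corollary 2.** Let $\mathcal G_l={\rm im}\,\mathbf H_{jl}\cap{\rm im}\,\mathbf H_{kl}$, and fix a linear projection $\pi_l$ onto it. The root of $\mathcal T_k$ has one child, whose increment is the coset

$$C_k=X_k+(\ker\mathbf H_{kl}+\ker\mathbf H_{kj}).$$

Its two children $c(k,l)$ have the increments $\mathbf H_{kl}X_k+\mathcal G_l$. The leaves have $G_{kl}=\pi_l\mathbf H_{kl}X_k$.

By (3), $C_k$ is a function of $\mathbf H_{kl}X_k+\mathcal G_l$. The two interfering subspaces are independent modulo $\mathcal G_l$, and $W_l=\pi_lS_l$. Hence $T_l$ and $S_l$ determine each other, and $\nu_l=\eta_l=0$.

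The right side of (2) equals $H(Y_l|\mathbf A_l,U_D,P,Q)$, and $(U_D,P)$ is a linear function of $X$. Given $(\mathbf A_l,U_D,P)$, the received vector lies in a coset of a subspace that depends only on $\mathbf A_l$. Uniform inputs make it uniform on that coset. So uniform inputs maximize all right sides of (2) simultaneously.

For uniform inputs, $G_{kl}$ is uniform on $\mathcal G_l$ given $U_{kl}$, so $\kappa_l=0$. Also $\mu_k=I(\mathbf H_{kl}X_k;\mathbf H_{kj}X_k|C_k)=0$, by the dimension formula for the sum of the two kernels. Theorem 3 now gives the claim. $\square$

**Corollary 3.** Write $X_{kl}=\mathbf H_{kl}X_k$, $S_l=\sum_{k\ne l}X_{kl}$, and $S_l'=S_l+Z_l$. A *look* at a vector $A$ is $\mathbf MA+Z$, with fresh standard Gaussian noise $Z$. Its *precision* is $\mathbf M^*\mathbf M$. The precisions of independent looks add, and a look can be simulated from any look of larger precision.

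We define $\mathscr O_{\rm G}$ by (2), with independent $\mathcal{CN}(0,\mathbf I)$ inputs, constant $Q$, and a constant in place of $\eta_l$. Two general remarks transfer Theorem 3 to this setting.

*Converse.* The proof of part (a) holds with differential entropies, and it uses $\eta_l$ only through (8). If $(U_D,P)$ consists of looks, Gaussian inputs maximize $h(Y_l|U_D,P,Q)$. To see this, subtract the conditional means given $Q$, after which the stacked input has covariance at most $\mathbf I$. Then apply the linear estimator of $Y_l$ that is optimal for Gaussian inputs. Its error covariance is no larger than in the Gaussian case.

*Achievability.* Scale the inputs by $1-\varepsilon$. Quantize $X_k$, the continuous increments, and $Y_l$ by nested finite partitions. In case (c), also reduce each $G_{kl}$ modulo a large prime. Regard each sender's resulting tuple as the input of a finite channel, with $X_k$ drawn from its conditional law given that tuple. Lemma 2 applies to this channel.

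Every term of $e(D,P)$ is a signed sum of finite mutual informations and finite discrete entropies. These converge as the partitions are refined and the prime grows. So the conclusion of part (b) holds in the limit. It remains to bound the four terms of the gap.

*(a)* Let $\mathcal T_k$ be a path of independent looks, ordered so that $U_{kl}$ has total precision $\gamma_l\|\mathbf H_{kl}\|^2$. Then $\mu_l=\kappa_l=0$. By separation, $T_l$ can be simulated from $S_l'$, so (8) holds with $\eta_l=0$.

From $U_{kl}$ one can estimate $X_{kl}$ with error covariance $\Pi_{kl}/\gamma_l$, where $\Pi_{kl}$ is the orthogonal projector onto ${\rm im}\,\mathbf H_{kl}$. The matrix $\sum_{k\ne l}\Pi_{kl}$ has trace $m_l$ and rank at most $m_l$. Therefore

$$\nu_l\le\log\det\Bigl(\mathbf I+\gamma_l^{-1}\sum_{k\ne l}\Pi_{kl}\Bigr)\le m_l\log(1+1/\gamma_l).\tag{10}$$

*(b)* Put $\mathbf J_{kl}=\mathbf I+\gamma_l\mathbf H_{kl}^*\mathbf H_{kl}$ and $\mathbf J_k=(\mathbf J_{kl}^{-1}+\mathbf J_{kj}^{-1})^{-1}$. Give the root one child, a look of precision $\mathbf J_k$. Its two children $c(k,l)$ add looks of precision $\mathbf J_{kl}-\mathbf J_k\succeq0$.

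The bound (10) still holds. Now $T_l$ can be simulated from $S_l'$ together with a look of precision $\mathbf I$ at $X_{-l}$. So (8) holds with $\eta_l=\sum_{k\ne l}M_k$. Finally,

$$\mu_k=\log\frac{\det(\mathbf I+\mathbf J_{kl})\det(\mathbf I+\mathbf J_{kj})}{\det(\mathbf I+\mathbf J_k)\det(\mathbf I+\mathbf J_{kl}+\mathbf J_{kj}-\mathbf J_k)}\le M_k\log\frac{16}3.$$

The inequality uses

$$\mathbf I+\mathbf J_{kl}\preceq2\mathbf J_{kl},\qquad\det\mathbf J_k=\frac{\det\mathbf J_{kl}\det\mathbf J_{kj}}{\det(\mathbf J_{kl}+\mathbf J_{kj})},\qquad\mathbf J_k\preceq\tfrac14(\mathbf J_{kl}+\mathbf J_{kj}).$$

*(c)* Here $O(1)$ denotes an absolute constant. Put $\beta_l=\max\{1,\min_{k\ne l}\|\mathbf H_{kl}\|\}$. The root of $\mathcal T_k$ has two children, with $U_{kl}=X_{kl}+\beta_lZ_{kl}$ for fresh standard noises $Z_{kl}$. Let $G_{kl}$ be $X_{kl}$ rounded to the nearest Gaussian integer, so that $|W_l-S_l|\le\sqrt2$. For any $G$ with values in the Gaussian integers, the maximum-entropy bound gives

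$$H(G|A)\le\log(1+\mathsf E|G-A|^2)+O(1).\tag{11}$$

Let $j$ be the weaker interferer at receiver $l$, and $k$ the other. For any admissible inputs, $U_{jl}$ and $U_{kl}-S_l'$ have average power at most $2\beta_l^2$ and $3\beta_l^2$. With (11), this gives

$$I(X_{-l}^n;T_l^n|S_l'^n)\le n\log6+H(W_l^n|S_l'^n)\le n\,O(1).$$

So (8) holds with $\eta_l=O(1)$.

A pattern contains at most three rounded variables, namely $G_{lj}$, $G_{lk}$ and $W_l$. Call those present $\Gamma$. Let $\Gamma'$ consist of the corresponding signals $X_{lj},X_{lk},S_l$, each with fresh unit noise added.

Replacing $\Gamma$ by $\Gamma'$ raises $h(Y_l|U_D,P,Q)$ by at most $H(\Gamma|\Gamma')=O(1)$. It lowers it by at most the differential entropy of $\Gamma'-\Gamma$ minus that of the added noise, which is also $O(1)$. After the replacement, Gaussian inputs are optimal. Hence $\mathscr C\subseteq\mathscr O_{\rm G}$, with an absolute constant in place of $\eta_l$.

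Now take Gaussian inputs. Then $\nu_l\le h(S_l'-W_l)-h(Z_l)\le\log3$. By data processing,

$$\mu_l\le I(X_{lj};X_{lk})=\log(1/\sin^2\theta_l).$$

For either interferer $k$, the conditional variance of $X_{kl}$ given $U_{kl}$ is at most $\beta_l^2$. So (11) gives $H(W_l|U_{jl},U_{kl})\le\log\beta_l^2+O(1)$.

If $\beta_l>1$, that variance is at least $\beta_l^2/2$, and so

$$H(G_{kl}|U_{kl})\ge h(X_{kl}|U_{kl})\ge\log\beta_l^2.$$

If $\beta_l=1$, then $H(G_{kl}|U_{kl})\ge0=\log\beta_l^2$. In both cases $\kappa_l=O(1)$, which completes the proof. $\square$
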